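# Without boundary transversality, no Reinforcement Learning algorithm converges for all exit-time problems in dimension three or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos proved that Reinforcement Learning converges for deterministic exit-time problems under a transversality hypothesis at the boundary. This hypothesis also makes the value function $V$ continuous in the open state space. We show that it cannot be replaced by that continuity, whatever the algorithm.

On any bounded connected $C^2$ domain of dimension at least three, we construct control-affine problems with $0\le V\le1$ and $|DV|\le C/\ell$, where $\ell$ is the distance to the boundary. Consider any randomized algorithm that computes each estimate from finitely many exactly observed open-loop trajectories. On one of these problems, the probability that it errs by nearly $1/2$ has upper limit at least $1/2$.

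The result is sharp in two ways. Under a known bound $|DV|\le\omega(\ell)/\ell$ with $\omega(\ell)\to0$ as $\ell\to0$, a Dynamic Programming algorithm converges. And two successive limits always recover $V$ when the velocity-reinforcement sets are convex and the data are Lipschitz in state and control.

## 1 Introduction

This paper gives a non-convergence result for Reinforcement Learning (RL) with continuous state and time. Munos [Mun98, Mun00] showed that an RL algorithm converges to the *value function* if it is a "weak" contraction with respect to a convergent approximation scheme. The scheme may be chosen freely. To obtain one that converges, he assumes a transversality condition on the dynamics at the boundary. This condition is restrictive: on a ball, it fails for every uncontrolled flow without rest points.

It is known that without such conditions the Hamilton-Jacobi-Bellman equation may have several viscosity solutions [BP88]. This defeats the usual convergence proof, but leaves room for a better method. Indeed, some discontinuous value functions, such as minimal times, can be approximated without controllability assumptions, by a double limit [BBF95] or by viability algorithms [CQS99]. One might therefore expect a suitable algorithm to converge at least when the value function is continuous in the open state space.

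*We prove that in dimension three or more there is no such algorithm.* The obstacle is a lack of information. It persists with exact observations, free choice of initial states, randomization and unlimited computation. We also determine exactly which bounds on the gradient of the value function restore convergence, and how many successive limits convex problems need.

Counting limits is the viewpoint of Hansen's solvability complexity index [Han11]. The closest lower bounds we know are those of Colbrook, Mezić and Stepanenko [CMS24], for learning Koopman spectra from snapshots. Misleading a learner infinitely often is an idea that goes back to Gold [Gol67]. Our setting has two further difficulties. The value must react to arbitrarily small changes in the dynamics while remaining locally Lipschitz in the state. And a learner that observes whole trajectories can verify a good control by running it, so that control must be hidden.

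*Section 2* defines the control problems and the algorithms. *Section 3* states and proves the non-convergence theorem, then describes two algorithms which show that it is sharp. Their convergence is proved in *appendices A and B*.

## 2 The Control and Learning Formalism

### 2.1 The Value Function

We use the setting of [Mun98]. Let $O\subset\mathbb R^d$ be open, bounded and connected, let $U$ be a compact subset of a Euclidean space, and let $0<\gamma<1$. A measurable control $u(\cdot)$ with values in $U$ drives the state by $\dot x=f(x,u)$. The *exit time* is $\tau=\inf\{t\ge0:x(t)\notin\bar O\}$, and

$$J(x;u)=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),\qquad V(x)=\sup_u J(x;u).$$

The last term of $J$ is zero if $\tau=\infty$. By concatenating controls, any trajectory that stays in $\bar O$ on $[0,T]$ satisfies

$$V(x(0))\ge\int_0^T\gamma^t r\,dt+\gamma^TV(x(T)).\tag{1}$$

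We write $\ell(x)$ for the signed distance to $\partial O$, positive in $O$.

**Hypotheses 1.** The functions $f,r$ on $\mathbb R^d\times U$ and $R$ on $\mathbb R^d$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The boundary $\partial O$ is $C^2$.

These hold throughout. The next hypothesis is the one whose removal we study. Let $\vec n$ be the outward normal.

**Hypothesis 2.** At each $x\in\partial O$, neither $\min_u f(x,u)\cdot\vec n(x)$ nor $\max_u f(x,u)\cdot\vec n(x)$ is zero.

Under both hypotheses, $V$ is continuous in $O$ and the finite-difference scheme converges [Mun98, theorems 2 and 3].

### 2.2 RL Algorithms

An *experiment* is of one of two kinds.

- A *run*: choose an initial state in $\bar O$, a finite duration and a measurable open-loop control. Observe the exact trajectory, the reinforcements, and the exit if there is one.
- A *reading*: observe $f$ and $r$ at a chosen point of $\bar O\times U$, or $R$ at a chosen point of $\partial O$.

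An **algorithm** knows $O$, $U$ and $\gamma$. It performs a sequence of experiments, each chosen from a random seed and the earlier results. It issues estimates $V_1,V_2,\dots$, which are functions on $O$, each after an almost surely finite number of experiments. Its rules are only required to be Borel. A feedback control with finitely many decision times amounts to finitely many runs.

This covers the method of [Mun98]. There, values $V_n^\delta$ on a grid of step $\delta$ satisfy

$$\|V_{n+1}^\delta-V^\delta\|\le(1-k_1\delta)\|V_n^\delta-V^\delta\|+e(\delta)\delta,\qquad e(\delta)\to0,$$

where $V^\delta$ solves a convergent scheme. Hence

$$\|V_n^\delta-V^\delta\|\le(1-k_1\delta)^n\|V_0^\delta-V^\delta\|+e(\delta)/k_1.$$

Suppose that the initial errors are bounded and that $V$ is continuous in $O$. Take $\delta=1/j$ and $n=j^2$, and read the value at the nearest vertex. This gives a single sequence of estimates converging to $V$. So the two limits in $\delta$ and $n$ reduce to one.

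## 3 Reinforcement Learning without Hypothesis 2

### 3.1 A General Theorem of Non-Convergence

**Theorem 1 : Non-convergence of RL algorithms.** *Let $d\ge3$, let $\Omega\subset O$ be compact and nonempty, and let $0<\varepsilon<1/4$. There is a family of problems on $O$, indexed by $g\in\mathcal G$, with the following properties.*

1. *They satisfy hypotheses 1 with common constants, and share $U$, $R$ and $r=0$. The set $U$ is convex and $f$ is affine in $u$. The data are $C^\infty$ if $\partial O$ is. Hypothesis 2 holds outside one boundary patch, which can be taken arbitrarily small.*
2. *Each $V$ has values in $[0,1]$, is locally Lipschitz in $O$, and satisfies $|DV|\le C_0/\ell$ almost everywhere, with $C_0$ independent of $g$.*
3. *For every algorithm, and every random point $X$ of $\Omega$ independent of its seed, there is $g\in\mathcal G$ for which*

$$\limsup_{n\to\infty}\ \mathbb P\Big(|V_n(X)-V(X)|\ge\tfrac12-\varepsilon\Big)\ge\tfrac12.\tag{2}$$

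*Remark.* Taking $X$ constant excludes convergence in probability at any given point of $\Omega$. Taking $X$ uniform on a ball $\Omega$ excludes convergence almost everywhere. By section 2.2, the "weak" contraction method cannot apply to the whole family. No scheme built from finitely many values of the data converges on all of it either.

Neither constant $1/2$ in (2) can be raised. The estimate $1/2$ never errs by more than $1/2$. By lemma 1 below, a coin toss between $0$ and $1$ is within $\varepsilon$ of $V(X)$ with probability $1/2$.

**Proof of theorem 1.** We build a track in the boundary that leads quickly to a reward. A rotation near its start prevents interior trajectories from following it. The track then splits into a continuum of lanes, and the unknown function $g$ decides which lanes reach the reward.

*The family of problems.* Flatten and dilate a small neighbourhood of a boundary point, disjoint from $\Omega$. This gives $C^2$ coordinates $(s,y,z,x')\in(-13,13)^d$ in which $O$ is $\{z>0\}$. Here $x'$ has $d-3$ components. Let

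$$Q=[-1,11]\times[-2,2]^{d-1},\qquad P=[2,12]\times[-3,3]^{d-1}.$$

Fix smooth nonnegative functions as follows:

- $\chi\le1$, supported in $Q$, equal to $1$ on $[0,10]\times[-1,1]^{d-1}$;
- $\sigma(s)$, compactly supported in $(2,3)$, with $\int\sigma=2\pi$;
- $\beta(s)$, compactly supported in $(3,4)$, with $\beta(7/2)=1$;
- $R_0(s)\le1$, compactly supported in $(7,10)$, equal to $1$ on $[8,9]$.

Let $\mathcal G$ be the set of smooth functions $g(s,y)\ge0$ with $\|g\|_{C^1}<1$ that vanish outside $([5,6]\cup[8,9])\times[0,1]$. Define two vector fields, equal to zero outside the chart:

$$F_g=\chi\,\big[\partial_s+\sigma(s)(y\,\partial_z-z\,\partial_y)-g(s,y)\,\partial_z\big],\qquad H=\chi\,\beta(s)\,\partial_y.$$

The set $O\setminus P$ is connected, since paths can go around $P$ within the chart. So there are a compact set $S\subset\bar O\setminus P$ and a number $L_0$ such that each point of $\Omega$ is joined to the origin of the chart by a path in $S$ of length at most $L_0$.

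Let $\kappa\ge0$ be smooth, bounded and Lipschitz, zero exactly on $P$, and at least $1$ on $S$. Let $\rho$ be bounded and Lipschitz, zero on $\partial O$, and at least $\ell$ in $O$. If $\partial O$ is smooth, take $\rho$ and the chart smooth. For a small $\mu>0$, set $r=0$, $R=\chi R_0$ and

$$f(x,u)=aF_g(x)+bH(x)+(\mu\rho(x)+\kappa(x))\,w,\tag{3}$$

where $u=(a,b,w)$ with $0\le a\le1$, $|b|\le1$, $w\in\mathbb R^d$, $|w|\le1$.

Property 1 holds, because at boundary points outside $P$ the last term of (3) can point strictly inward or outward.

Since $r=0$, multiplying $f$ by a constant $\Lambda$ has the same effect on $V$ as replacing $\gamma$ by $\gamma^{1/\Lambda}$. We may therefore assume that $\gamma^{L_0+10}\ge1-\varepsilon$.

Clearly $0\le V\le1$. Two points $x_1,x_2$ of a ball on which $\ell\ge\ell_0>0$ can be joined, with $a=b=0$, in a time $T\le|x_1-x_2|/(\mu\ell_0)$. By (1),

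$$V(x_1)\ge\gamma^TV(x_2)\ge V(x_2)-T\ln(1/\gamma).$$

This proves property 2 with $C_0=\ln(1/\gamma)/\mu$.

*The value on $\Omega$.* Call $y$ a **winning lane** of $g$ if $g(\cdot,y)$ vanishes identically on $[5,6]$ but not on $[8,9]$.

**Lemma 1.** *If $\mu$ is small enough, the following holds for all $g\in\mathcal G$. If $g$ has a winning lane, then $V\ge1-\varepsilon$ on $\Omega$. Otherwise $V\le\varepsilon$ on $\Omega$.*

*Proof.* Let $y_0$ be winning. From a point of $\Omega$, reach the origin within time $L_0$ using $w$. Follow $F_g$ along the $s$-axis to $s=7/2$, then $H$ until $y=y_0$, then $F_g$ again. From the origin on, the trajectory stays in $\{z=0\}$ until

$$s=\inf\{s':g(s',y_0)>0\}\in[8,9).$$

There it exits, with $R=1$. The total time is at most $L_0+10$, which gives the first claim.

Now suppose that no lane is winning. Consider a trajectory from $\Omega$ that exits at a finite time $\tau$ with $R>0$. We show that $\tau\ge c/\mu$, where the positive constants $c,C$ do not depend on $g$ or $\mu$. It then suffices to choose $\mu$ with $\gamma^{c/\mu}\le\varepsilon$.

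The point $x(\tau)$ lies in $Q$ with $7<s<10$, so it is interior to $P$. Let $t_0$ be the last time before $\tau$ at which the trajectory is not interior to $P$. On $[t_0,\tau]$ we have $z\ge0$ and $\kappa=0$. In the chart, the last term of (3) is thus a vector $e$ with $|e|\le C\mu z$, and

$$\dot s=a\chi+e_s,\qquad \dot y=-a\chi\sigma z+b\chi\beta+e_y,\qquad \dot z=a\chi(\sigma y-g)+e_z.\tag{4}$$

If $s(t_0)\ne2$, then $x(t_0)$ is at distance at least $1$ from $Q$ in the chart. Outside $Q$ only $e$ acts, so $\tau\ge c/\mu$.

Assume now that $s(t_0)=2$. Let $t_1$ be the first later time with $s=3$, and put $q=(y,z)$. On $[t_0,t_1]$ we have $\beta=g=0$, so $|\dot q|\le C|q|$. Hence $q$ vanishes either nowhere or everywhere on this interval.

Suppose that $q$ vanishes nowhere. Its polar angle $\varphi$ stays in $[0,\pi]$, because $z\ge0$. From (4),

$$\dot\varphi\ge a\chi\sigma-C\mu,\qquad \sigma\dot s\le a\chi\sigma+C\mu.$$

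Integration over $[t_0,t_1]$ gives $2\pi\le\pi+2C\mu\tau$. So again $\tau\ge c/\mu$.

It remains to exclude the case $q=0$ on $[t_0,t_1]$. Let $[t_0,t_2]$ be the largest initial interval of $[t_0,\tau]$ on which $z=0$. On it $\dot s\ge0$, so $s(t_2)\ge3$. If $t_2<\tau$, then $\sigma=0$ for a short time after $t_2$. During that time $z\ge0$ and $\dot z\le C\mu z$, so $z$ stays zero, contrary to the choice of $t_2$.

Thus $z=0$ and $e=0$ on $[t_0,\tau]$. The coordinate $s$ is nondecreasing, and $y$ equals a constant $y_0$ once $s\ge4$. From then on $0=\dot z=-g(s,y_0)\dot s$, so $g(\cdot,y_0)$ vanishes on $[5,6]$. As $y_0$ is not winning, $g(\cdot,y_0)$ vanishes everywhere.

Consider the curve from $x(\tau)$ with $\dot s=a\chi$ and all other coordinates constant. It solves the state equation for all later times and remains in $\partial O$. By uniqueness it is the trajectory, which therefore does not exit at $\tau$. This is a contradiction. ∎

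*What the algorithm sees.* Fix an algorithm, and use the same seed for every $g$. Continue each run for its whole chosen duration, even after an exit, and regard a reading as a trajectory reduced to a point. Let $\Gamma_m(g)$ be the set of coordinates $(s,y)$ of the points of $Q$ visited in the first $m$ experiments. It is a random compact subset of the plane. It has zero area, because trajectories are Lipschitz. We use two facts.

**(L)** *If $g'=g$ on $\Gamma_m(g)$, then the first $m$ experiments and their results are the same for $g$ and $g'$, and $\Gamma_m(g')=\Gamma_m(g)$.*

This follows by induction on the experiments, since each trajectory for $g$ also solves the equation for $g'$.

**(M)** *Given $g$ and $m$, every open rectangle contains a nondegenerate closed rectangle, as small as we wish, that meets $\Gamma_m(g)$ with probability as small as we wish.*

By Fubini's theorem, some point of the open rectangle lies in $\Gamma_m(g)$ with probability zero. Since $\Gamma_m(g)$ is compact, the probability of meeting a square centred at this point tends to zero with the size of the square.

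*Hiding a winning lane.* The next lemma opens a lane that can be closed again, unnoticed, after any number of experiments.

**Lemma 2.** *Let $g\in\mathcal G$ have no winning lane and vanish on $\mathbb R\times Y$, where $Y\subset(0,1)$ is a nonempty open interval. Let $m_0,k\ge1$ and $\eta>0$. There is $g^*\in\mathcal G$ such that:*

*(a) $g^*$ has a winning lane, and $g^*=g$ on $\Gamma_{m_0}(g)$ with probability greater than $1-\eta$;*

*(b) for every $m\ge m_0$ there is $g'\in\mathcal G$ with no winning lane such that $g'=g^*$ on $\Gamma_m(g^*)$ with probability greater than $1-\eta$.*

*Both $g^*$ and $g'$ equal $g$ outside $\mathbb R\times Y$ and are within $\eta$ of $g$ in $C^k$.*

*Proof.* A *bump on* a bounded open set is a smooth nonnegative function that is positive exactly on that set. Each bump below may be scaled down at will. We take them so small that their sum converges in $C^\infty$ and the required norm bounds hold. Interiors are denoted by $^\circ$.

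For $m\ge m_0$ we construct functions $g_m$ and nested closed rectangles $A_m=I_m\times Y_m\subset(5,6)\times Y$ with two properties:

- the winning lanes of $g_m$ form a nondegenerate interval $Z_m\subset Y_m^\circ$;
- $\Gamma_m(g_m)$ misses $A_m$ with probability greater than $1-\eta$.

By (M), choose $A_{m_0}$, and then a closed rectangle $B\subset(8,9)\times Y_{m_0}^\circ$, so that $\Gamma_{m_0}(g)$ misses both with probability greater than $1-\eta$. Let $g_{m_0}$ be $g$ plus a bump on $B^\circ$. The first property is clear, and the second follows from (L).

Given $g_m$, use (M) to choose $A_{m+1}\subset I_m^\circ\times Z_m^\circ$, of diameter at most $1/m$, so that the event

$$E=\{\Gamma_m(g_m)\cap A_m=\emptyset\ \text{ and }\ \Gamma_{m+1}(g_m)\cap A_{m+1}=\emptyset\}$$

has probability greater than $1-\eta$. Choose a nondegenerate closed interval $Z_{m+1}\subset Y_{m+1}^\circ$ and a bump $\psi$ on $I_m^\circ\times(Y_m^\circ\setminus Z_{m+1})$. For every $\lambda>0$, the set of winning lanes of $g_m+\lambda\psi$ is $Z_{m+1}$.

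Fix a seed in $E$. By (L), adding $\lambda\psi$ does not affect the first $m$ experiments. So the initial state, control and duration of the next one do not depend on $\lambda$. By Gronwall's lemma, its trajectory tends uniformly, as $\lambda\to0$, to the trajectory for $g_m$. That trajectory avoids the compact set $\{x\in Q:(s,y)\in A_{m+1}\}$. Hence $\Gamma_{m+1}(g_m+\lambda\psi)$ misses $A_{m+1}$ for all small $\lambda$.

By Fatou's lemma, for every sufficiently small deterministic $\lambda>0$ this happens with probability greater than $1-\eta$. Put $g_{m+1}=g_m+\lambda\psi$ for such a $\lambda$.

Let $g^*=\lim g_m$. Its winning lanes form the set $\bigcap Z_m$, which is a single point $y^*$. Since $g^*-g$ vanishes outside $A_{m_0}\cup B$, (a) holds.

Since $g^*-g_m$ vanishes outside $A_m$, fact (L) shows that $\Gamma_m(g^*)$ misses $A_m$ with probability greater than $1-\eta$. Let $g'$ be $g^*$ plus a bump on $A_m^\circ$. As $y^*\in Y_m^\circ$, the function $g'$ has no winning lane. This proves (b). ∎

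*End of the proof.* Suppose that (2) fails for every $g\in\mathcal G$. By lemma 1, whenever $g$ has a winning lane,

$$\mathbb P\big(V_n(X)>\tfrac12\big)>\tfrac12\quad\text{for all large }n.\tag{5}$$

Start from $g^{(1)}=0$ and $m_1=1$. In round $k$, apply lemma 2 to $g^{(k)}$ with $Y=(2^{-k},2^{1-k})$, $m_0=m_k$ and $\eta=2^{-k-1}$. Call the result $g_k^*$.

By (5), there are $n_k\ge k$ and $m_{k+1}\ge m_k$ such that, for $g_k^*$, the following event has probability greater than $1/2$: the estimate $V_{n_k}$ is issued within the first $m_{k+1}$ experiments, and $V_{n_k}(X)>1/2$. Let $g^{(k+1)}$ be the function given by (b) for $m=m_{k+1}$.

The functions $g^{(k)}$ converge in $C^\infty$ to some $g^\infty\in\mathcal G$. Each lane is modified in at most one round, so $g^\infty$ has no winning lane.

Now consider the sequence $g_k^*,\ g^{(k+1)},\ g_{k+1}^*,\ g^{(k+2)},\dots$ Outside an event of probability at most $2^{1-k}$, each term agrees with its predecessor on the set $\Gamma_{m_{k+1}}$ of that predecessor. By (L), all these sets then coincide, and $g^\infty=g_k^*$ on them. Applying (L) once more, we obtain for the problem $g^\infty$

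$$\mathbb P\big(V_{n_k}(X)>\tfrac12\big)\ge\tfrac12-2^{1-k}.$$

But $V\le\varepsilon$ on $\Omega$ for this problem. So (2) holds for $g^\infty$, a contradiction. ∎

### 3.2 A Convergent Algorithm below the Critical Gradient Bound

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Let $\mathcal P_\omega$ be the class of problems satisfying hypotheses 1 whose value function is locally Lipschitz in $O$, with

$$|DV(x)|\le\frac{\omega(\ell(x))}{\ell(x)}\quad\text{almost everywhere}.$$

Let $d_\omega(x_1,x_2)$ be the infimum of $\int\omega(\ell)\ell^{-1}|dx|$ over the paths in $O$ from $x_1$ to $x_2$. In this class, $V$ is $1$-Lipschitz for $d_\omega$. The following algorithm joins observed runs together and pays $d_\omega$ for each gap. It adapts the Lipschitz lower bounds of Fonteneau, Murphy, Wehenkel and Ernst [FMWE10].

- **Experiments.** Enumerate all runs $(x_i,u_i,T_i)$ in which $x_i\in O$ and $T_i>0$ are rational, and $u_i$ is a step function with rational switching times and values in a fixed countable dense subset of $U$.
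- **Returns.** If run $i$ exits before $T_i$, put $K_i[W]=J(x_i;u_i)$. Otherwise, if it ends at a point $x_i'\in O$, put $K_i[W]=\int_0^{T_i}\gamma^tr\,dt+\gamma^{T_i}W(x_i')$. Discard the other runs.
- **Estimation.** Let $V_n$ be the fixed point of

$$\Phi_n[W](x)=\max_i\big\{K_i[W]-d_\omega(x,x_i)\big\},\tag{6}$$

where $i$ ranges over the first $n$ runs kept.

The operator $\Phi_n$ uses $W$ only at finitely many end points, and is a strict contraction on these values. So $V_n$ is well defined and can be computed by value iteration.

**Theorem 2 : Convergence under a gradient bound.** *In any dimension, if $\omega(0)=0$, then for every problem in $\mathcal P_\omega$ the estimates (6) increase to $V$, uniformly on compact subsets of $O$.*

The proof is in *appendix A*.

**Corollary : The threshold.** *Let $d\ge3$ and let $U$ be the control set in (3). There is an algorithm that converges in probability at every point of $O$, for every problem in $\mathcal P_\omega$, if and only if $\omega(0)=0$.*

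*Proof.* Theorem 2 gives one direction. If $\omega(0)>0$, multiply $R$ in theorem 1 by $\omega(0)/C_0$. This places the whole family in $\mathcal P_\omega$ and only rescales its values. ∎

### 3.3 A Model-Based Algorithm with Two Limits

Assume here that $f$ and $r$ are Lipschitz in $(x,u)$, and that the set $\{(f(x,u),r(x,u)):u\in U\}$ is convex for each $x$. The family of theorem 1 satisfies this. No regularity of $V$ is assumed.

The functional $J$ depends only on the values of $f,r$ on $\bar O\times U$ and of $R$ on $\partial O$. We may therefore redefine the data elsewhere by a fixed rule. We compose them with the nearest-point projection onto $\bar O$ (onto $\partial O$ for $R$), and multiply by a cut-off supported where this projection is Lipschitz. This preserves the assumptions.

- **Model.** Read the data on $1/n$-nets of $\bar O\times U$ and $\partial O$. Interpolate with a Lipschitz partition of unity at that scale, and extend by the same rule. The model has uniform error $O(1/n)$.
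- **Criterion.** Put $G(t)=\int_0^t\gamma^{t'}r\,dt'+\gamma^tR(x(t))$ and $\ell^-=\max(-\ell,0)$. For an integer $k\ge1$, a control from $x$, and times $0\le\theta\le\theta'\le k$, define

$$\Pi=\min_{\theta\le t\le\theta'}G(t),\qquad N=\max_{t\le\theta}\ell^-(x(t))+\min\Big\{k-\theta,\ \big(\tfrac1k-\ell^-(x(\theta'))\big)^+\Big\}.$$

- **Estimation.** Let $\Pi_n,N_n$ be these quantities computed in the model, and put

$$V_{k,n}(x)=\max\Big\{-k,\ \sup_{u,\theta,\theta'}\big(\Pi_n-\sqrt n\,N_n\big)\Big\}.$$

**Theorem 3 : Convergence with two limits.** *Under the assumptions of this subsection, in any dimension,*

$$\lim_{k\to\infty}\ \lim_{n\to\infty}V_{k,n}(x)=V(x)\quad\text{for every }x\in O.$$

The proof is in *appendix B*. On the family of theorem 1, no rule for choosing $n$ in terms of $k$ merges the two limits, even if the rule uses the observations.

## 4 Conclusion

In dimension at least three, continuity of the value function in the open state space does not make it learnable. Among known gradient bounds $\omega(\ell)/\ell$, convergence can be guaranteed exactly when $\omega(0)=0$. For convex problems with Lipschitz data, two successive limits are sufficient, and in general necessary.

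Our example uses the convention of [Mun98] that trajectories may move along the boundary. It has rest points, so it does not satisfy the lower bound on the speed assumed for the model-based algorithm of that paper. We leave open the lower bound in the plane, and for experiments that use feedback continuously in time.

## A Convergence under a Gradient Bound

### A.1 The Limit of the Estimates

By (1) and the definition of $V$, we have $K_i[V]\le V(x_i)\le V(x)+d_\omega(x,x_i)$. Hence $\Phi_n[V]\le V$. The operators are monotone and $\Phi_n\le\Phi_{n+1}$, so $V_n\le V_{n+1}\le V$.

Each $V_n$ is $1$-Lipschitz for $d_\omega$. The limit $W\le V$ has the same property, and the convergence is uniform on compact sets. Moreover $W(x_i)\ge K_i[W]$ for each run kept.

On a bounded interval, every control is an almost everywhere limit of the listed step functions. By Gronwall's lemma, the corresponding trajectories and accumulated reinforcements converge uniformly. So every trajectory that stays in the *open* set $O$ on $[0,T]$ satisfies

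$$W(x(0))\ge\int_0^T\gamma^tr\,dt+\gamma^TW(x(T)).\tag{7}$$

Next, let some trajectory exit at a point $p$ at time $\tau$. There are arbitrarily small $T>0$ with $x(\tau+T)\notin\bar O$. For each such $T$, there is a listed control that makes all points of $O$ near $p$ exit before time $T$. The return from such a point $x$ is at least $R(p)-C(T+|x-p|)$. Using rational points and the continuity of $W$, we get

$$\liminf_{O\ni x\to p}W(x)\ge R(p).\tag{8}$$

It remains to prove that $W(x)\ge J(x;u)$ for every $x\in O$ and every control $u$, including those whose trajectory touches the boundary.

### A.2 Following a Trajectory from Inside

We push the trajectory inward, in the spirit of Soner [Son86]. Let $\nu$ be a Lipschitz vector field with $|\nu|\le1$ that equals $D\ell$ near $\partial O$. Since $\ell$ is $C^2$ there, for all small $\eta>0$ we have

$$p\in\bar O,\quad|v-\nu(p)|\le\tfrac12\quad\Longrightarrow\quad\ell(p+\eta v)\ge\eta/4.\tag{9}$$

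Let $L$ and $M$ be a Lipschitz constant and a bound for $f$. Fix $h>0$ with $e^{Lh}-1+\mathrm{Lip}(\nu)Mh\le1/2$.

Let $x(\cdot)$ be the trajectory of $u$ from $x$, and let $t_0\le t_1\le\min(t_0+h,\tau)$. At time $t_0$, start a second trajectory from $x(t_0)+\eta\nu(x(t_0))$, with the same control. Write it as $x(t)+\eta v(t)$. By Gronwall's lemma and the choice of $h$, we have $|v(t)-\nu(x(t))|\le1/2$ on $[t_0,t_1]$. By (9) it stays in $O$, so (7) applies to it.

The segment from its end point to $x(t_1)+\eta\nu(x(t_1))$ has length at most $\eta/2$. By (9) again, it lies in $\{\ell\ge\eta/4\}$. Treating separately the parts where $\ell\le\sqrt\eta$ and $\ell>\sqrt\eta$, we bound its $d_\omega$-length by

$$2\,\omega(\sqrt\eta)+\sqrt\eta\ \omega(\operatorname{diam}O).$$

This tends to zero because $\omega(0)=0$.

Put $w(t)=W\big(x(t)+\eta\nu(x(t))\big)$. Since $r$ is Lipschitz, we obtain

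$$\gamma^{t_0}w(t_0)\ge\int_{t_0}^{t_1}\gamma^tr(x(t),u(t))\,dt+\gamma^{t_1}w(t_1)-\gamma^{t_0}\zeta(\eta),$$

where $\zeta(\eta)\to0$ does not depend on $t_0$ or $t_1$. Summing over steps of length $h$ gives, for every finite $T\le\tau$,

$$w(0)\ge\int_0^T\gamma^tr\,dt+\gamma^Tw(T)-\frac{\zeta(\eta)}{1-\gamma^h}.$$

If $\tau<\infty$, take $T=\tau$, let $\eta\to0$ and use (8). If $\tau=\infty$, first let $T\to\infty$, noting that $W$ is bounded on the compact set $\{\ell\ge\eta/4\}$, and then let $\eta\to0$. In both cases $W(x)\ge J(x;u)$. Hence $W=V$. ∎

## B Convergence with Two Limits

*The inner limit.* Fix $k$ and $x$. By Gronwall's lemma, $|\Pi_n-\Pi|+|N_n-N|\le C_k/n$, uniformly in $(u,\theta,\theta')$. Therefore

$$\sup(\Pi_n-\sqrt nN_n)-\sup(\Pi-\sqrt nN)\to0.$$

Filippov's theorem [Fil62] states that, for a bounded continuous system that is Lipschitz in the state and has compact convex velocity sets, the trajectories from a given point on a bounded time interval form a compact set in the uniform norm. We apply it to the pair $\big(x(t),\int_0^t\gamma^{t'}r\,dt'\big)$ on $[0,k]$.

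The functions $\Pi$ and $N\ge0$ are continuous in this pair and in $(\theta,\theta')$. By compactness, $\sup(\Pi-\sqrt nN)$ decreases to

$$\alpha_k=\sup\{\Pi:N=0\},$$

with $\sup\emptyset=-\infty$. Thus $V_{k,n}(x)\to\max(-k,\alpha_k)$.

*The outer limit.* If $N=0$, the trajectory stays in $\bar O$ until $\theta$, and there are two possibilities.

- If $\theta=k$, then $\tau\ge k$ and $\Pi=G(k)\le J+C\gamma^k$.
- Otherwise $x(\theta')\notin\bar O$. Then $\theta\le\tau\le\theta'$ and $\Pi\le G(\tau)=J$.

Hence $\alpha_k\le V(x)+C\gamma^k$.

Conversely, fix a control. If $\tau=\infty$, take $\theta=\theta'=k$. Then $N=0$ and $\Pi\to J$ as $k\to\infty$. If $\tau<\infty$, take $\theta=\tau$, and $\theta'$ arbitrarily close to $\tau$ with $x(\theta')\notin\bar O$. Then $N=0$ for all large $k$, and $\Pi$ is arbitrarily close to $J$.

So $\liminf\alpha_k\ge J(x;u)$ for every control, and $\alpha_k\to V(x)$. ∎
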